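# Enlargements of Maximal Monotone Operators and Weak Almost Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**
Recent counterexamples show that the domain of a maximal monotone operator on a Banach space need not have a convex closure, even in the weak topology. We prove that a form of almost convexity nevertheless holds for every such operator: for each $\varepsilon>0$, the weak closure of the domain of its $\varepsilon$-enlargement is the closed convex hull of its domain. This remains true in Hausdorff locally convex spaces and has a weak* counterpart for ranges. The topology is optimal, since on a nonreflexive Banach space the statement fails for every other locally convex topology between the weak and norm topologies. For operators with bounded domain, the norm closure may be used if the space is Asplund, but in general not if the space contains $\ell^1$.

**Keywords** Maximal monotone operators · Enlargements · Almost convexity · Representative functions · Asplund spaces

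**Mathematics Subject Classification** 47H05 · 46B10 · 47H04 · 49J53

## Introduction

A maximal monotone operator $T:X\rightrightarrows X^*$ on a real Banach space is called *almost convex* when the norm closure of $\operatorname{dom}T$ is convex. This is the case when $X$ is reflexive [14], and when $T$ is of type (FPV) [15, Theorem 44.2]. Further criteria appear in [2, 16]. The main theorem of Eberhard and Wenczel [6, Theorem 57] asserts that no hypothesis on $X$ or $T$ is needed.

That assertion is false. Yang [17] has disproved Rockafellar's sum conjecture on spaces having $c_0$ or $\ell^1$ as a subspace or a quotient. Simplifying his construction, Boţ [3] gave a maximal monotone operator on $c_0$ whose domain is mapped onto $(-\infty,-1)\cup(1,\infty)$ by a coordinate functional. Even the weak closure of this domain is nonconvex. Our aim is to find what survives of almost convexity for a general operator. The answer involves the enlargements of [4, 5].

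**Definition 1** For $T$ maximal monotone and $\varepsilon\ge0$, the *$\varepsilon$-enlargement* of $T$ is
$$T^\varepsilon:=\{(x,x^*)\mid \langle x-y,x^*-y^*\rangle\ge-\varepsilon\ \text{ for all }(y,y^*)\in T\}.$$

The closest unconditional result is due to Borwein and Yao [2, Theorem 3.6]. They state it in terms of the Fitzpatrick function [9], and it is equivalent to
$$\overline{\textstyle\bigcup_{\varepsilon>0}\operatorname{dom}T^\varepsilon}=\overline{\operatorname{co}}\operatorname{dom}T .$$
Here arbitrarily large violations of monotonicity are admitted. The same is true of the recession formula in [6, Proposition 53], which uses the sets $(tT)^\varepsilon=t\,T^{\varepsilon/t}$ with no bound on $\varepsilon/t$. For a fixed $\varepsilon$, convexity of $\overline{\operatorname{dom}T^\varepsilon}$ is observed in [1] for operators of type (FPV).

We prove the following, for any fixed $\varepsilon>0$.

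1. Every maximal monotone $T$ satisfies $\overline{\operatorname{dom}T^\varepsilon}^{\,\mathrm w}=\overline{\operatorname{co}}\operatorname{dom}T$. The same holds for the smaller enlargement defined by any representative function of $T$ (Theorem 12).
2. The norm closure may be used when $X$ is Asplund and $T$ is coercive or has bounded domain (Theorem 13).
3. Let $\tau$ be a locally convex topology between the weak and norm topologies. The $\tau$-closure of $\operatorname{dom}T^\varepsilon$ is convex for all maximal monotone $T$ if and only if $X$ is reflexive or $\tau$ is the weak topology. If $X$ contains $\ell^1$, the norm closure can be nonconvex even when $\operatorname{dom}T$ is bounded (Theorem 14).

Thus the first statement is sharp in two respects. Boţ's example rules out $\varepsilon=0$, and the third statement rules out a finer topology. We do not determine exactly which Banach spaces allow the norm closure for all operators with bounded domain. Our proofs use no result from [3], [6] or [17].

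The positive results come from minimising the error term in the transportation formula of [5], with the help of Fabian's subdifferentiability theorem [7]. The negative results use James's triangular sequences [12]. Triangular operators also underlie [3, 17], but our construction is an inductive one and does not use the curves and block sums of those papers.

Section 1 fixes notation, and Sect. 2 treats finite averages of graph points. In Sect. 3 we find averages with small error under a growth condition, which Sect. 4 removes for maps of finite rank. Section 5 contains the counterexample, and Sect. 6 the main theorems. One auxiliary proof is left to the Appendix.

## 1 Preliminaries

In Sects. 1–4, $X$ is a real Hausdorff locally convex space with dual $X^*$. Operators are identified with their graphs. Put $q(x,x^*):=\langle x,x^*\rangle$, so that $G\subseteq X\times X^*$ is monotone when $q(g-g')\ge0$ for all $g,g'\in G$.

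Throughout, $T$ is maximal monotone and $C_T:=\overline{\operatorname{co}}\operatorname{dom}T$. We use maximality in the following form:
$$\text{for each }a\in X\times X^*\text{ there is }g\in T\text{ with }q(a-g)\le0. \tag{1}$$
For $a\in T$ one takes $g=a$. A *representative function* of $T$ is a convex $H:X\times X^*\to\mathbb R\cup\{+\infty\}$ with $H\ge q$ everywhere and $H=q$ on $T$.

A Banach space $Y$ is *Asplund* if each of its separable subspaces has a separable dual. A functional $\xi\in Y^*$ is a *Fréchet subgradient* of $\varphi$ at $w$ if $\varphi(w)$ is finite and $\varphi(w+d)\ge\varphi(w)+\langle d,\xi\rangle-o(\|d\|)$. We need the following consequence of Ekeland's principle and the work of Fabian [7].

**Proposition 2** ([13, Theorem 2.28]) *Let $Y$ be Asplund and let $\varphi:Y\to[0,+\infty]$ be lower semicontinuous. Suppose $\varphi(w_0)<\Lambda<+\infty$ and $r>0$. Then there is $w$ with $\|w-w_0\|<r$ at which $\varphi$ has a Fréchet subgradient of norm at most $\Lambda/r$.*

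We also use the minimax theorem [8] in the following case. If a function on a product of two nonempty compact convex sets is affine and continuous in each variable, then the maximum over one set and the minimum over the other may be interchanged.

## 2 Finite Averages of Graph Points

For a monotone set $G$, let $\mathcal P(G)$ be the set of finitely supported probability measures on $G$. We identify $g\in G$ with its Dirac measure. The barycentre of $\lambda\in\mathcal P(G)$ is written $b_\lambda=(x_\lambda,x^*_\lambda)$.

**Definition 3** For $\lambda,\mu\in\mathcal P(G)$ put
$$V(\lambda):=\int q\,d\lambda-q(b_\lambda),\qquad Q(\lambda,\mu):=\iint q(g-g')\,d\lambda(g)\,d\mu(g').$$
We call $V(\lambda)$ the *defect* of $\lambda$. For $\varepsilon\ge0$ we set
$$T_\varepsilon:=\{b_\lambda\mid\lambda\in\mathcal P(T),\ V(\lambda)\le\varepsilon\}.$$

The form $Q$ is symmetric, nonnegative and affine in each variable. Expanding $q$ gives
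$$\int q(a-g)\,d\lambda(g)=q(a-b_\lambda)+V(\lambda)\qquad(a\in X\times X^*). \tag{2}$$
Integrating (2) in $a$, and applying (2) again with $a=b_\lambda$, yields $V(\lambda)=\frac12Q(\lambda,\lambda)\ge0$. Hence, for $t\in[0,1]$,
$$V((1-t)\lambda+t\mu)=(1-t)^2V(\lambda)+t(1-t)Q(\lambda,\mu)+t^2V(\mu). \tag{3}$$
Dirac measures have defect zero.

The next lemma collects known facts (see [2, 5, 9]). The inclusion $T_\varepsilon\subseteq T^\varepsilon$ is the transportation formula.

**Lemma 4** *Let $\varepsilon\ge0$ and let $H$ be a representative function of $T$. Then*
$$T\subseteq T_\varepsilon\subseteq\{H\le q+\varepsilon\}\subseteq T^\varepsilon\qquad\text{and}\qquad\operatorname{dom}T^\varepsilon\subseteq C_T .$$

*Proof* The first inclusion is clear. The second follows from $H(b_\lambda)\le\int q\,d\lambda=q(b_\lambda)+V(\lambda)$. For the third, let $g\in T$, $H(a)\le q(a)+\varepsilon$ and $0<t<1$. Then
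$$(1-t)q(g)+tq(a)-t(1-t)q(a-g)=q((1-t)g+ta)\le(1-t)q(g)+tH(a).$$
Dividing by $t$ and letting $t\downarrow0$ gives $q(a-g)\ge-\varepsilon$.

Finally, suppose $(z,z^*)\in T^\varepsilon$ and $z\notin C_T$. Choose $u^*\in X^*$ with $\langle z-y,u^*\rangle\ge\varepsilon+1$ for all $y\in C_T$. Then $a=(z,z^*+u^*)$ violates (1). □

For the rest of this section and in Sects. 3 and 4, $\Pi:X\to Y$ is a continuous linear map into a Banach space. We write $\mathcal P:=\mathcal P(T)$ and $\pi(\lambda):=\Pi x_\lambda$.

**Lemma 5** *For each $\lambda\in\mathcal P$ and $\eta>0$ there is $\mu\in\mathcal P$ with*
$$\|\pi(\mu)-\pi(\lambda)\|<\eta\qquad\text{and}\qquad Q(\lambda,\mu)<V(\lambda)+\eta .$$

*Proof* Otherwise $(0,V(\lambda))$ lies outside the closure of the convex set
$$\{(\pi(\mu)-\pi(\lambda),\,t)\mid\mu\in\mathcal P,\ t\ge Q(\lambda,\mu)\}\subseteq Y\times\mathbb R .$$
Separation gives $\xi\in Y^*$ and $\beta\ge0$ such that
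$$\beta\,(Q(\lambda,\mu)-V(\lambda))-\langle\pi(\mu)-\pi(\lambda),\xi\rangle\ge1\qquad(\mu\in\mathcal P).$$
Taking $\mu=\lambda$ shows that $\beta>0$. Put $u^*:=\beta^{-1}\xi\circ\Pi\in X^*$. By (2), every $g=(y,y^*)\in T$ satisfies
$$q(b_\lambda+(0,u^*)-g)=Q(\lambda,g)-V(\lambda)-\langle y-x_\lambda,u^*\rangle\ge1/\beta .$$
This contradicts (1). □

The trivial choice $\mu=\lambda$ gives $Q(\lambda,\mu)=2V(\lambda)$. Maximality therefore gains a factor of two, and we shall use this gain to reduce the defect.

## 3 Averages of Small Defect under a Growth Condition

Define a lower semicontinuous function $\Gamma:Y\to[0,+\infty]$ by
$$\Gamma(w):=\sup_{r>0}\ \inf\{V(\nu)\mid\nu\in\mathcal P,\ \|\pi(\nu)-w\|<r\}. \tag{4}$$
Thus $\Gamma(w)=0$ exactly when $w\in\overline{\Pi(\operatorname{dom}T_\varepsilon)}$ for every $\varepsilon>0$.

**Proposition 6** *Let $Y$ be Asplund. Suppose there are $\sigma\in\mathcal P$, $\theta\in Y^*$ and $K\ge0$ such that*
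$$\|\Pi y\|\le K(1+Q(\sigma,g))+\langle\Pi y,\theta\rangle\qquad\text{for all }g=(y,y^*)\in T. \tag{5}$$
*Then $\Gamma=0$ on $\Pi(C_T)$.*

*Proof* By lower semicontinuity it suffices to show that $\Gamma(w_0)=0$ when $w_0=\pi(\nu_0)$ with $\nu_0\in\mathcal P$. Fix $r>0$ and $\delta\in(0,1]$, and put
$$J(\nu):=V(\nu)+\delta Q(\sigma,\nu),\qquad\Lambda:=V(\nu_0)+Q(\sigma,\nu_0)+1 .$$
Let $\varphi$ be defined as in (4), with $J$ in place of $V$. It is nonnegative and lower semicontinuous, and $\varphi(\pi(\nu))\le J(\nu)$ for all $\nu$. In particular $\varphi(w_0)<\Lambda$.

Proposition 2 gives a point $w$ and a Fréchet subgradient $\xi$ of $\varphi$ at $w$ with
$$\|w-w_0\|<r,\qquad\|\xi\|\le\Lambda/r .$$
Choose $\nu_k\in\mathcal P$ such that $w_k:=\pi(\nu_k)\to w$ and $J(\nu_k)\to\varphi(w)$. For $\mu\in\mathcal P$ write
$$\Delta_k(\mu):=Q(\nu_k,\mu)+\delta Q(\sigma,\mu)-J(\nu_k).$$
We estimate this affine function of $\mu$ from both sides.

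*Step 1: an upper estimate.* Let $\lambda_k:=(\nu_k+\delta\sigma)/(1+\delta)$. By (3),
$$(1+\delta)^2V(\lambda_k)=J(\nu_k)+\delta^2V(\sigma).$$
Apply Lemma 5 to $\lambda_k$ with $\eta=1/k$. This gives $\mu_k\in\mathcal P$ such that
$$\Delta_k(\mu_k)\le\delta^2V(\sigma)+\frac2k,\qquad\pi(\mu_k)-w_k\to\frac{\delta}{1+\delta}(\pi(\sigma)-w). \tag{6}$$
Since $Q\ge0$ and $J(\nu_k)$ is bounded, (6) shows that $Q(\sigma,\mu_k)$ and $\pi(\mu_k)$ are bounded in $k$. Integrating (5), we obtain
$$A:=\sup_k\int\|\Pi y-w_k\|\,d\mu_k(y,y^*)<+\infty . \tag{7}$$

*Step 2: a lower estimate.* Let $\alpha>0$. Choose $\rho\in(0,\frac12]$ such that
$$\varphi(w+d)\ge\varphi(w)+\langle d,\xi\rangle-\alpha\|d\|\qquad(\|d\|\le2\rho).$$
For all large $k$ we have $\|w_k-w\|\le\rho$ and
$$J(\nu_k)-\varphi(w)+(\|\xi\|+\alpha)\|w_k-w\|\le\alpha\rho .$$
For these $k$ it follows that
$$\varphi(w_k+d)\ge J(\nu_k)+\langle d,\xi\rangle-2\alpha\rho\qquad(\|d\|\le\rho). \tag{8}$$

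Take any $g=(y,y^*)\in T$. Put $d_g:=\Pi y-w_k$ and $t:=\rho/(1+\|d_g\|)\le\frac12$. By (3) and $Q\ge0$,
$$\begin{aligned}
\varphi(w_k+td_g)&\le J((1-t)\nu_k+tg)\\
&=(1-t)^2V(\nu_k)+t(1-t)Q(\nu_k,g)+(1-t)\delta Q(\sigma,\nu_k)+t\delta Q(\sigma,g)\\
&\le J(\nu_k)+t\left[\Delta_k(g)-\tfrac12V(\nu_k)\right].
\end{aligned}$$
Compare this with (8) for $d=td_g$ and divide by $t$. For all large $k$, and then for all $g\in T$,
$$\Delta_k(g)\ge\tfrac12V(\nu_k)+\langle d_g,\xi\rangle-2\alpha(1+\|d_g\|). \tag{9}$$

*Step 3: conclusion.* Integrate (9) with respect to $\mu_k$ and use (6) and (7). This gives
$$\tfrac12V(\nu_k)\le\delta^2V(\sigma)+\frac2k+\|\xi\|\,\|\pi(\mu_k)-w_k\|+2\alpha(1+A).$$
Neither $A$ nor the sequences depend on $\alpha$. Letting $k\to\infty$ and then $\alpha\downarrow0$, we get
$$\limsup_kV(\nu_k)\le2\delta^2V(\sigma)+2\delta\,\frac{\Lambda}{r}\,\bigl(\|\pi(\sigma)-w_0\|+r\bigr).$$
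Eventually $\|\pi(\nu_k)-w_0\|<r$, so the right-hand side bounds $\inf\{V(\nu)\mid\|\pi(\nu)-w_0\|<r\}$. It tends to $0$ with $\delta$. Since $r$ was arbitrary, $\Gamma(w_0)=0$. □

## 4 Recession Directions and Maps of Finite Rank

In finite dimensions, a failure of (5) produces a direction in which barycentres can be moved at no cost. Factoring out that direction lowers the dimension.

**Proposition 7** *If $Y$ is finite dimensional, then $\Gamma=0$ on $\Pi(C_T)$.*

*Proof* We use induction on $\dim Y$. The case $Y=\{0\}$ holds because Dirac measures have defect zero.

For $\sigma\in\mathcal P$, let $S_\sigma$ be the set of unit vectors $v\in Y$ for which there are $g_k=(y_k,y_k^*)\in T$ with $\Pi y_k\ne0$ and
$$\frac{\Pi y_k}{\|\Pi y_k\|}\to v,\qquad\frac{1+Q(\sigma,g_k)}{\|\Pi y_k\|}\to0 . \tag{10}$$
Each $S_\sigma$ is compact. Since $Q\ge0$, we have $S_{(\sigma+\sigma')/2}\subseteq S_\sigma\cap S_{\sigma'}$, so the family is directed downwards. Let $S:=\bigcap_{\sigma}S_\sigma$.

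We claim that
$$\Gamma(w+sv)\le\Gamma(w)\qquad(w\in Y,\ v\in S,\ s>0). \tag{11}$$
Given $\sigma\in\mathcal P$, take $g_k$ as in (10) and put $t_k:=s/\|\Pi y_k\|$. Then $t_k\to0$ and $t_kQ(\sigma,g_k)\to0$. For large $k$ let $\sigma_k:=(1-t_k)\sigma+t_kg_k$. Then $\pi(\sigma_k)\to\pi(\sigma)+sv$, and $V(\sigma_k)\to V(\sigma)$ by (3). Hence $\Gamma(\pi(\sigma)+sv)\le V(\sigma)$ for every $\sigma$. Now (11) follows from (4) and lower semicontinuity.

*Case 1: $0\notin\operatorname{co}S$.* Since $\operatorname{co}S$ is compact, there is $\theta\in Y^*$ with $\langle v,\theta\rangle>1$ on $S$. (If $S$ is empty, take $\theta=0$.) By compactness and directedness, the same strict inequality holds on some $S_\sigma$.

Then (5) holds for this $\sigma$ and $\theta$ and some $K$. Indeed, otherwise there are $g_k=(y_k,y_k^*)\in T$ with
$$\|\Pi y_k\|-\langle\Pi y_k,\theta\rangle>k(1+Q(\sigma,g_k)).$$
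Any cluster point $v$ of $\Pi y_k/\|\Pi y_k\|$ then lies in $S_\sigma$ and satisfies $\langle v,\theta\rangle\le1$, a contradiction. So Proposition 6 applies.

*Case 2: $0=\sum_{i=1}^m\alpha_iv_i$ with $\alpha_i>0$ and $v_i\in S$.* By (11), for all $w\in Y$ and $s>0$,
$$\Gamma(w)=\Gamma\Bigl(w+s\sum_i\alpha_iv_i\Bigr)\le\Gamma(w+s\alpha_1v_1)\le\Gamma(w).$$
Thus $\Gamma$ is constant on each line parallel to $v_1$.

Let $z\in C_T$ and $\eta>0$. Apply the inductive hypothesis to the composite map $X\to Y/\mathbb Rv_1$. It gives $\nu\in\mathcal P$ and $s\in\mathbb R$ with
$$V(\nu)<\eta,\qquad\|\pi(\nu)+sv_1-\Pi z\|<\eta .$$
Here $\Gamma(\pi(\nu)+sv_1)=\Gamma(\pi(\nu))<\eta$. Letting $\eta\downarrow0$ and using lower semicontinuity gives $\Gamma(\Pi z)=0$. □

## 5 An Enlargement Whose Domain Misses a Ball

In this section $X$ is a Banach space and $p$ is a seminorm on $X$ with $p\le\|\cdot\|$.

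**Definition 8** A *$p$-system* consists of vectors $u_j,v_j\in X$ ($j\ge0$), with closed linear span $X_0$, and functionals $f_j,h_j\in X_0^*$, such that
$$f_i(u_j)=\begin{cases}1,&i\le j,\\0,&i>j,\end{cases}\qquad h_i(v_j)=\delta_{ij},\qquad f_i(v_j)=h_i(u_j)=0,$$
and
$$\kappa:=\sup_j\|u_j\|<+\infty,\qquad\|f_j\|\le1,\qquad\sum_i|h_i(x)|\le p(x)\quad(x\in X_0).$$

**Lemma 9**

1. *If $X$ is nonreflexive and $\ker p$ has infinite codimension, then a $p$-system exists.*
2. *If $X$ contains an isomorphic copy of $\ell^1$ and $p=\|\cdot\|$, then a $p$-system exists with $(v_j)$ bounded.*

*Proof* This is proved in the Appendix. □

Fix a $p$-system and put
$$E_j:=\operatorname{span}\{u_i,v_i\mid i<j\},\qquad X_0^+:=\{x\in X_0\mid f_i(x)\ge0\text{ for all }i\}.$$
Both $f_j$ and $h_j$ vanish on $E_j$ and have norm at most $1$. Hence $f_j(x)\to0$ and $h_j(x)\to0$ for every $x\in X_0$.

Let $c_0=R_1=2^9$. For $n\ge1$ define successively
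$$B_n:=(n+2)R_n,\quad s_n:=\frac1{2n\kappa B_n},\quad c_n:=2^{n+9}B_n,\quad M_n:=\frac{c_n+1}{s_n},\quad R_{n+1}:=B_n+M_n+c_n .$$
The sequences $(R_n)$ and $(B_n)$ increase, $(s_n)$ decreases, and $\sum_{n\ge0}2/c_n\le2^{-7}$.

A *task* is a triple $(n,y,k)$, where $n\ge1$ and $k\ge0$ are integers, $y$ is a finite rational combination of the $u_i$ and $v_i$, and
$$y\in X_0^+,\qquad\|y\|\le n,\qquad p(y)\le\tfrac14,\qquad f_k(y)=0 .$$
List the tasks as $(n_j,y_j,k_j)_{j\ge1}$ so that each occurs infinitely often and $y_j\in E_j$. The latter can be arranged by inserting copies of $(1,0,0)$. Put $n_0:=0$ and $y_0:=0$. For $j\ge1$ put
$$I_j:=\{i\mid 0\le i<j,\ n_i<n_j\},\qquad L_j:=\operatorname{span}\{v_l\mid l\notin I_j\}.$$
Note that $0\in I_j$, and that $i\in I_j$ with $i\geq1$ implies $I_i\subseteq I_j$.

We define pairs of points $g_j^\pm=(x_j^\pm,x_j^{*\pm})\in X_0\times X_0^*$, and call $n_j$ their *level*. Start with $g_0^\pm:=\pm(v_0,c_0h_0)$. For $j\ge1$, given a functional $y_j^*\in X_0^*$, write $n=n_j$ and set
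$$m_j:=y_j+s_nu_j,\qquad w_j^*:=y_j^*-nR_nf_{k_j},\qquad g_j^\pm:=(m_j\pm v_j,\ w_j^*-M_nf_j\pm c_nh_j). \tag{12}$$
Observe that $x_j^\pm\in X_0^+\cap E_{j+1}$ and $h_j(x_j^\pm)=\pm1$. In particular these points are distinct.

**Lemma 10** *The functionals $y_j^*$ can be chosen so that:*

1. *$\|y_j^*\|\le2R_{n_j}$, and $y_j^*$ vanishes on $L_j$;*
2. *the set $G:=\{g_j^\pm\mid j\ge0\}$ is monotone, and $q(g-g')\ge c_n/2$ for distinct $g,g'\in G$ of the same level $n$.*

*Proof* We always have $q(g_j^+-g_j^-)=4c_{n_j}$. Let $j\ge1$ and suppose both properties hold for the indices below $j$. Property 1 gives $\|w_i^*\|\le B_{n_i}$ for $1\le i<j$. Consequently, for $i\in I_j$, the functionals $x_i^{*\pm}$ have norm at most $R_{n_j}$ and vanish on $L_j$.

*Step 1: choice of $y_j^*$.* Write $n=n_j$. We seek $y_j^*$ in the weak* compact convex set $\mathcal B:=\{y^*\in L_j^\perp\mid\|y^*\|\le2R_n\}$ such that
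$$\langle y_j-x_i^\pm,\ y_j^*-x_i^{*\pm}\rangle\ge2\qquad(i\in I_j). \tag{13}$$
Let $\lambda$ be a probability measure with weights $\lambda_i^\pm$ at the points $g_i^\pm$, $i\in I_j$. Put $d:=\operatorname{dist}(y_j-x_\lambda,L_j)$. By (2),
$$\max_{y^*\in\mathcal B}\int q((y_j,y^*)-g)\,d\lambda(g)=V(\lambda)+2R_nd-\langle y_j-x_\lambda,x_\lambda^*\rangle\ge V(\lambda)+R_nd .$$
By the minimax theorem it suffices to show that $V(\lambda)+R_nd\ge2$ for every such $\lambda$. This is clear if $d\ge\frac14$, so assume $d<\frac14$.

The functionals $h_i$ with $i\in I_j$ vanish on $L_j$. Hence
$$\sum_{i\in I_j}|h_i(x_\lambda)|\le d+p(y_j)\le\tfrac12 .$$
On the other hand,
$$h_i(x_\lambda)=\lambda_i^+-\lambda_i^-+\sum_{l\in I_j}(\lambda_l^++\lambda_l^-)h_i(y_l),$$
and $p(y_l)\le\frac14$. Therefore $\sum_i|\lambda_i^+-\lambda_i^-|\le\frac34$, which means that $\sum_i\min(\lambda_i^+,\lambda_i^-)\ge\frac18$.

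Let $\beta_m$ be the part of the last sum coming from level $m$. Write $V(\lambda)=\frac12Q(\lambda,\lambda)$ as a sum over unordered pairs, and keep only the pairs $\{g_i^+,g_l^-\}$ with $n_i=n_l$. Property 2 gives $V(\lambda)\ge\sum_m\frac{c_m}2\beta_m^2$. By the Cauchy–Schwarz inequality,
$$2^{-6}\le\Bigl(\sum_m\beta_m\Bigr)^2\le V(\lambda)\sum_m\frac2{c_m}\le2^{-7}V(\lambda).$$
Thus $V(\lambda)\ge2$, and (13) can be satisfied.

*Step 2: comparison with earlier points.* Let $g'=(x',x'^*)$ be one of $g_j^\pm$, and let $g=(x,x^*)$ be one of $g_i^\pm$ with $i<j$. Since $x,y_j\in E_j$, we have, with the sign of $g'$,
$$\langle x'-x,\,-M_{n_j}f_j\pm c_{n_j}h_j\rangle=-M_{n_j}s_{n_j}+c_{n_j}=-1 .$$
Both $w_j^*$ and $x^*$ vanish at $v_j$, so
$$q(g'-g)=\langle m_j-x,\,w_j^*-x^*\rangle-1 . \tag{14}$$

Suppose first that $i\in I_j$, and write $n=n_j$. We have $f_{k_j}(y_j)=0\le f_{k_j}(x)$ and $\|w_j^*-x^*\|\le2B_n$. Hence (13) and (14) give
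$$q(g'-g)=\langle y_j-x,y_j^*-x^*\rangle+nR_nf_{k_j}(x)+s_n\langle u_j,w_j^*-x^*\rangle-1\ge2-\frac1n-1\ge0 .$$

Suppose next that $i\notin I_j$, and now write $n=n_i\ge n_j\ge1$. For some sign $\omega$,
$$x=m_i+\omega v_i,\qquad x^*=w_i^*-M_nf_i+\omega c_nh_i .$$
Both $w_i^*$ and $w_j^*$ vanish at $v_i$, and $\|m_i\|,\|m_j\|\le n+1$. Thus
$$\langle m_j-x,w_j^*-w_i^*\rangle=\langle m_j-m_i,w_j^*-w_i^*\rangle\ge-4(n+1)B_n .$$
Moreover $f_i(m_j)\ge s_{n_j}\ge s_n$, $|h_i(m_j)|\le\frac14$ and $\langle x,M_nf_i-\omega c_nh_i\rangle=1$. So
$$\langle m_j-x,\,M_nf_i-\omega c_nh_i\rangle\ge(c_n+1)-\tfrac14c_n-1=\tfrac34c_n .$$
By (14),
$$q(g'-g)\ge\tfrac34c_n-4(n+1)B_n-1\ge\tfrac12c_n .$$
This case includes $n_i=n_j$, so the induction is complete. □

**Proposition 11** *Suppose a $p$-system exists, and let $\varepsilon>0$. There is a maximal monotone $T:X\rightrightarrows X^*$ with*
$$\pm v_0\in\operatorname{dom}T\qquad\text{and}\qquad\operatorname{dom}T^\varepsilon\cap\{z\mid p(z)<\tfrac14\}=\emptyset .$$
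*If $p=\|\cdot\|$ and $(v_j)$ is bounded, then $T$ can be taken with bounded domain.*

*Proof* Let $G$ be as in Lemma 10. Fix $a=(z,z^*)\in X_0\times X_0^*$ with $p(z)<\frac14$, and put $\gamma:=\inf_{g\in G}q(a-g)$. We show that $\gamma\le-1$.

Consider a task $(n,y,k)$ with $B_n\ge\|z^*\|$, and an index $j$ at which it occurs. By (12),
$$\begin{aligned}
\tfrac12\left[q(a-g_j^+)+q(a-g_j^-)\right]&=\langle z-m_j,\,z^*-w_j^*+M_nf_j\rangle+c_n\\
&=\langle z-m_j,\,z^*-w_j^*\rangle+M_nf_j(z)-1\\
&\le\langle z-y,\,z^*-w_j^*\rangle+M_nf_j(z)+\tfrac1n-1 .
\end{aligned}$$
The task occurs infinitely often and $f_j(z)\to0$. Taking the supremum over its occurrences, we obtain
$$\gamma\le\sup_j\,\langle z-y,\,z^*-w_j^*\rangle+\tfrac1n-1 . \tag{15}$$

If $z\notin X_0^+$, choose $k$ with $f_k(z)<0$ and use the task $(n,0,k)$. Then (15) gives
$$\gamma\le\|z\|(\|z^*\|+2R_n)+nR_nf_k(z),$$
which tends to $-\infty$ as $n\to\infty$.

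If $z\in X_0^+$, fix $n>\|z\|$ with $B_n\ge\|z^*\|$. Given a rational $\eta>0$, choose a rational combination $y'$ of the $u_i$ and $v_i$ with $\|y'-z\|<\eta$, say $y'\in E_{m+1}$. Put $y:=y'+\eta u_m$. Then $f_i(y)\ge0$ for $i\le m$, and $f_i(y)=0$ for $i>m$. Also $\|y-z\|\le(1+\kappa)\eta$. For small $\eta$ the triple $(n,y,m+1)$ is therefore a task, and (15) gives
$$\gamma\le2B_n(1+\kappa)\eta+\tfrac1n-1 .$$
Letting $\eta\downarrow0$ and then $n\to\infty$ proves that $\gamma\le-1$.

We now pass to $X$. Let $D:=\operatorname{dom}G$, and for $x\in D$ let
$$N_D(x):=\{u^*\in X_0^*\mid\langle x'-x,u^*\rangle\le0\text{ for all }x'\in D\}.$$
The set
$$\{(x,x^*)\in D\times X^*\mid x^*|_{X_0}\in G(x)+N_D(x)\}$$
is monotone. Let $\widehat T$ be a maximal monotone extension of it.

If $z\notin X_0$, adding multiples of a suitable element of $X_0^\perp$ to $x^*$ shows that $\inf_{g\in\widehat T}q((z,z^*)-g)=-\infty$ for every $z^*$. In particular $\operatorname{dom}\widehat T\subseteq X_0$. Together with the bound on $\gamma$ and the Hahn–Banach theorem, this gives
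$$\inf_{g\in\widehat T}q((z,z^*)-g)\le-1\qquad\text{for all }(z,z^*)\in X\times X^*\text{ with }p(z)<\tfrac14 .$$
Hence $T:=(1+\varepsilon)\widehat T$ has the two stated properties.

Finally, let $p=\|\cdot\|$ and let $(v_j)$ be bounded. Then $D$ lies in a ball about $0$, of radius $\rho$ say. We have $h_j(x_j^+)=1$, while $h_j\le\frac14$ at all other points of $D$. Therefore $\psi+3\rho h_j\in N_D(x_j^+)$ for every $\psi$ in the unit ball of $X_0^*$.

Since $N_D(x_j^+)$ is a cone, monotonicity forces $\langle z-x_j^+,\psi+3\rho h_j\rangle\le0$ for each $z\in\operatorname{dom}\widehat T$. Thus $\|z-x_j^+\|\le3\rho(1-h_j(z))$. Letting $j\to\infty$ gives $\|z\|\le4\rho$. □

## 6 Almost Convexity of Enlargements

**Theorem 12** *Let $X$ be a real Banach space, or more generally a real Hausdorff locally convex space. Let $T:X\rightrightarrows X^*$ be maximal monotone and let $\varepsilon>0$. Let $W$ be any set with $T_\varepsilon\subseteq W\subseteq T^\varepsilon$. Then*
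$$\overline{\operatorname{dom}W}^{\,\mathrm w}=\overline{\operatorname{co}}\operatorname{dom}T\qquad\text{and}\qquad\overline{\operatorname{ran}W}^{\,\mathrm w^*}=\overline{\operatorname{co}}^{\,\mathrm w^*}\operatorname{ran}T .$$
*In particular this holds for $W=T^\varepsilon$, and for $W=\{H\le q+\varepsilon\}$ with $H$ any representative function of $T$.*

*Proof* The set $C_T$ is weakly closed, and it contains $\operatorname{dom}W$ by Lemma 4. Conversely, let $z\in C_T$. Every weak neighbourhood of $z$ contains a set $\{x\mid\|\Pi x-\Pi z\|<r\}$ with $\Pi:X\to\mathbb R^m$ continuous and linear. By Proposition 7 this set meets $\operatorname{dom}T_\varepsilon$. This proves the first identity.

The dual of $(X^*,\mathrm w^*)$ is $X$, and $T^{-1}$ is maximal monotone on that space. Both enlargements commute with inversion. So the second identity is the first one applied to $T^{-1}$. The last assertion follows from Lemma 4. □

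By contrast, the norm closure of the range of $T$ itself can be nonconvex, as Gossez showed [10].

We call $T$ *coercive* if, for some $x_0\in\operatorname{dom}T$, we have $\langle y-x_0,y^*\rangle/\|y\|\to+\infty$ as $\|y\|\to\infty$ with $(y,y^*)\in T$.

**Theorem 13** *Let $X$ be an Asplund space, and let $T:X\rightrightarrows X^*$ be a maximal monotone operator that is coercive or has bounded domain. Then for every $\varepsilon>0$, in the norm topology,*
$$\overline{\operatorname{dom}T_\varepsilon}=\overline{\operatorname{dom}T^\varepsilon}=\overline{\operatorname{co}}\operatorname{dom}T .$$

*Proof* Take $Y=X$, $\Pi=\mathrm{Id}$ and $\theta=0$. If the domain is bounded, (5) is immediate. If $T$ is coercive, let $\sigma$ be a point $(x_0,x_0^*)\in T$ with $x_0$ as above. Then
$$Q(\sigma,g)=\langle y-x_0,y^*-x_0^*\rangle\ge\|y\|$$
for all $g=(y,y^*)\in T$ with $\|y\|$ large, and (5) holds again. Now apply Proposition 6 and Lemma 4. □

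The next theorem shows that the topology in Theorem 12 is optimal, and that neither hypothesis of Theorem 13 can simply be dropped.

**Theorem 14** *Let $X$ be a real Banach space and let $\varepsilon>0$.*

1. *Let $\tau$ be a locally convex topology on $X$ between the weak and norm topologies. The $\tau$-closure of $\operatorname{dom}T^\varepsilon$ is convex for every maximal monotone $T:X\rightrightarrows X^*$ if and only if $X$ is reflexive or $\tau$ is the weak topology.*
2. *If $X$ contains an isomorphic copy of $\ell^1$, there is a maximal monotone $T$ with bounded domain for which the norm closure of $\operatorname{dom}T^\varepsilon$ is not convex.*

*Proof* Part 1: The weak topology is covered by Theorem 12. If $X$ is reflexive, then $\operatorname{dom}T$ is norm dense in $C_T$ by [14]. Since $C_T$ is $\tau$-closed, Lemma 4 shows that it is the $\tau$-closure of $\operatorname{dom}T^\varepsilon$.

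Now let $X$ be nonreflexive and let $\tau$ differ from the weak topology. Some $\tau$-continuous seminorm $p$ is not weakly continuous, and after scaling $p\le\|\cdot\|$. A norm continuous seminorm whose kernel has finite codimension is weakly continuous. So $\ker p$ has infinite codimension.

Lemma 9 and Proposition 11 give an operator $T$ such that $\operatorname{dom}T^\varepsilon$ contains $\pm v_0$ and misses the $\tau$-neighbourhood $\{p<\frac14\}$ of their midpoint. Its $\tau$-closure is therefore not convex.

Part 2: Argue in the same way with $p=\|\cdot\|$, using part 2 of Lemma 9 and the last assertion of Proposition 11. □

**Corollary 15** *Let $X$ be a Banach space with an unconditional basis, and let $\varepsilon>0$. The norm closure of $\operatorname{dom}T^\varepsilon$ is convex for every maximal monotone $T$ with bounded domain if and only if $X$ contains no isomorphic copy of $\ell^1$.*

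*Proof* By a theorem of James [11], a space with an unconditional basis and no copy of $\ell^1$ has a separable dual, and so is Asplund. Apply Theorems 13 and 14. □

**Remark 16** For operators with bounded domain, Theorems 13 and 14 leave open the case of non-Asplund spaces that contain no copy of $\ell^1$.

## Appendix

**Proof of Lemma 9** Part 1: We adapt the construction of James [12]. Choose $x^{**}\in X^{**}$ with $\operatorname{dist}(x^{**},X)>1$. Let $F\subseteq X^*$ be the space of linear functionals dominated by a multiple of $p$. It is the dual of the infinite-dimensional normed space $(X/\ker p,\,p)$, so it is infinite dimensional.

Suppose $u_i,v_i\in X$ and $f_i,h_i\in X^*$ have been chosen for $i<j$. Assume they satisfy the pairing identities of Definition 8, together with $x^{**}(f_i)=1$ and $x^{**}(h_i)=0$. Put $E_j:=\operatorname{span}\{u_i,v_i\mid i<j\}$. We make four choices.

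- The norm of $x^{**}$ on $E_j^\perp$ is $\operatorname{dist}(x^{**},E_j)>1$. So there is $f_j\in E_j^\perp$ with $\|f_j\|\le1$ and $x^{**}(f_j)=1$.
- By Helly's lemma there is $u_j\in X$ with $\|u_j\|\le\|x^{**}\|+1$ that agrees with $x^{**}$ on $f_0,\dots,f_j,h_0,\dots,h_{j-1}$.
- Choose a nonzero $h_j\in F$ that vanishes on $E_j$ and at $u_j$, and satisfies $x^{**}(h_j)=0$. Scale it so that $|h_j|\le2^{-j-1}p$.
- The functional $h_j$ is not a linear combination of $f_0,\dots,f_j,h_0,\dots,h_{j-1}$. Indeed, evaluating such a combination at $v_0,\dots,v_{j-1}$ and then at $u_0,\dots,u_j$ would make every coefficient zero. So there is $v_j$ in the common kernel of these functionals with $h_j(v_j)=1$.

These choices preserve the pairing identities, and $\sum_j|h_j|\le p$. Restricting the functionals to $X_0$ gives a $p$-system.

Part 2: Choose a bounded sequence $(e_k)_{k\ge0}$ in $X$ with $\sum_k|\alpha_k|\le\|\sum_k\alpha_ke_k\|$ for all finitely supported $(\alpha_k)$. Let $(e_k^*)$ be the coordinate functionals on its closed span. Then
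$$u_j:=e_{2j},\qquad v_j:=e_{2j+1},\qquad f_j:=\sum_{l\ge j}e_{2l}^*,\qquad h_j:=e_{2j+1}^*,$$
with the series taken pointwise, satisfy all the requirements. □

## References

1. Bauschke, H.H., Borwein, J.M., Wang, X., Yao, L.: Monotone operators without enlargements. arXiv:1110.3102 (2011)
2. Borwein, J.M., Yao, L.: Some results on the convexity of the closure of the domain of a maximally monotone operator. Optim. Lett. **8**, 237–246 (2014)
3. Boţ, R.I.: Failure of Rockafellar's sum conjecture via an explicit non-(FPV) operator. arXiv:2609.13906 (2026)
4. Burachik, R.S., Iusem, A.N., Svaiter, B.F.: Enlargement of monotone operators with applications to variational inequalities. Set-Valued Anal. **5**, 159–180 (1997)
5. Burachik, R.S., Svaiter, B.F.: ε-enlargements of maximal monotone operators in Banach spaces. Set-Valued Anal. **7**, 117–132 (1999)
6. Eberhard, A., Wenczel, R.: Representative functions, variational convergence and almost convexity. Set-Valued Var. Anal. **32**, Article 4 (2024)
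7. Fabian, M.: Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss. Acta Univ. Carolin. Math. Phys. **30**(2), 51–56 (1989)
8. Fan, K.: Minimax theorems. Proc. Natl. Acad. Sci. USA **39**, 42–47 (1953)
9. Fitzpatrick, S.: Representing monotone operators by convex functions. Proc. Centre Math. Anal. Austral. Nat. Univ. **20**, 59–65 (1988)
10. Gossez, J.-P.: On a convexity property of the range of a maximal monotone operator. Proc. Am. Math. Soc. **55**, 359–360 (1976)
11. James, R.C.: Bases and reflexivity of Banach spaces. Ann. Math. **52**, 518–527 (1950)
12. James, R.C.: Weak compactness and reflexivity. Isr. J. Math. **2**, 101–119 (1964)
13. Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation I: Basic Theory. Springer, Berlin (2006)
14. Rockafellar, R.T.: On the virtual convexity of the domain and range of a nonlinear maximal monotone operator. Math. Ann. **185**, 81–90 (1970)
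15. Simons, S.: From Hahn–Banach to Monotonicity, 2nd edn. Lecture Notes in Mathematics, vol. 1693. Springer, Berlin (2008)
16. Verona, M.E., Verona, A.: On the convexity of the closure of the domain/range of a maximally monotone operator. J. Convex Anal. **29**(3), 789–794 (2022)
17. Yang, W.: Nonmaximal sums of maximally monotone operators under Rockafellar's constraint qualification. arXiv:2609.10487 (2026)
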